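# Path-independent least-cost resource allocation in inverse DEA is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inverse DEA assigns to a raised output target an input vector that leaves the efficiency index of the unit unchanged. We ask whether this can be done path independently, so that inputs are never taken back and depend only on the current target. The reference technology is fixed, costs are linear, and the index is preserved exactly. For two or more inputs and a sufficiently large fixed number of outputs, we prove that no algorithm decides whether given data admit a path-independent choice of strongly efficient, or of least-cost, solutions. With $m$ inputs, one linear program per target gives a path-independent allocation within a factor $m$ of least cost. With enough outputs, no algorithm guarantees a smaller factor, whatever its running time, even on data for which the factor 1 is attainable. These results hold in the CCR, BCC, FG and ST models.

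*Keywords:* Inverse Data Envelopment Analysis (DEA); Resource allocation; Path independence; Undecidability

## 1. Introduction

Data envelopment analysis measures the efficiency of a decision making unit (DMU) from its inputs and outputs. Inverse DEA, introduced by Wei et al. (2000) and developed by Yan et al. (2002), turns this measurement into a planning tool. It asks how much more input a unit needs to reach a higher output target at its present efficiency. Hadi-Vencheh et al. (2008) showed that weakly efficient solutions of the associated multiple objective linear program (MOLP) can change the index, whereas strongly efficient solutions preserve it. They proposed choosing among the latter with a utility function supplied by the manager. The later literature, surveyed by Emrouznejad et al. (2023), includes models with inter-temporal dependence (Ghobadi, 2019).

These results answer the question for one target at a time. Targets, however, are raised repeatedly, and the model does not allow inputs to be withdrawn. A unit that reaches a target in two steps may therefore end with different resources from one that reaches it directly. To prevent this, the planner needs one schedule covering all targets, in which a higher target never receives less of any input. The failure of this property is an analogue of the Alabama paradox of apportionment (Balinski and Young, 1982).

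It is natural to seek a test telling when the solutions recommended by Hadi-Vencheh et al. can be arranged into such a schedule. We prove that there is no such test. The question is undecidable with two inputs, a sufficiently large fixed number of outputs and a bounded number of DMUs.

We then determine what algorithms can achieve for linear costs. Expanding the $m$ inputs along a fixed ray is path independent, preserves the index, and costs at most $m$ times the minimum. With enough outputs, no algorithm that is path independent and preserves the index exactly has a better guarantee, even if it is promised that a schedule with no excess cost exists. The number of outputs in our constructions comes from a universal machine and has not been optimized. We make no claim of undecidability for few outputs.

In economic terms, we ask whether some cost-minimizing factor demand makes every input normal. Monotone comparative statics gives lattice-theoretic conditions for monotone optimal solutions (Milgrom and Shannon, 1994; Topkis, 1998), but these are not necessary for a monotone selection to exist in a given problem. Inverse linear programs are known to be NP-hard in several forms (Buchheim and Duer, 2025). Online covering (see Kesselheim et al., 2024) also forbids withdrawals, but allows dependence on the path. To our knowledge, undecidability has not been shown before for inverse DEA or for monotone optimal solutions of a parametric linear program.

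Two ideas are borrowed. The simulation of machines by piecewise linear maps, including the use of a shrinking scale coordinate, comes from dynamical systems (Koiran et al., 1994; Blondel et al., 2001). The ray rule is the proportional bargaining solution of Kalai (1977), and our comparison of two targets through their join follows Kalai and Thomson and Myerson (1980).

Section 2 states the problem and gives a counter-example. Section 3 proves the main results. Section 4 relaxes the exact preservation of the index, and Section 5 returns to the data of Hadi-Vencheh et al.

## 2. Statement of the problem

Vectors are ordered componentwise. We write $|x|$ for the sum of the entries of $x$, $\|x\|$ for its $\ell_1$ norm, $x\vee x'$ for the componentwise maximum, $x^+=x\vee0$, and $\mathbf 1$ for the all-ones vector.

The *data* consist of $n$ DMUs with positive rational inputs $X_j\in\mathbb R^m$ and outputs $Y_j\in\mathbb R^s$, one of which, $\mathrm{DMU}_o$, is under consideration. The input set of an output vector $\beta$ is

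$$L(\beta)=\Big\{\alpha:\ \sum_jX_j\lambda_j\le\alpha,\ \ \sum_jY_j\lambda_j\ge\beta\ \text{ for some }\lambda\in\Lambda\Big\}.$$

Here $\Lambda$ consists of all $\lambda\ge0$ satisfying

(i) no further condition in the CCR model (Charnes et al., 1978);
(ii) $|\lambda|=1$ in the BCC model (Banker et al., 1984);
(iii) $|\lambda|\le1$ in the FG model (Färe and Grosskopf, 1985);
(iv) $|\lambda|\ge1$ in the ST model (Seiford and Thrall, 1990).

Put $\mathit{eff}(\alpha,\beta)=\min\{\theta:\theta\alpha\in L(\beta)\}$ and $\theta_I=\mathit{eff}(X_o,Y_o)\in(0,1]$. A *target* is a vector $\beta\ge Y_o$ with $L(\beta)\ne\emptyset$. The MOLP of inverse DEA is

$$(V_I)\qquad\min\ (\alpha_1,\dots,\alpha_m)\quad\text{s.t.}\quad\alpha\in A(\beta):=\{\alpha\ge X_o:\ \theta_I\alpha\in L(\beta)\}.$$

Its *strongly efficient* solutions are the minimal elements of $A(\beta)$. If $\alpha\in A(\beta)$, adjoining $(\alpha,\beta)$ as a new DMU does not change the technology. Thus our index agrees with that of Hadi-Vencheh et al. Since $L(\beta)$ is closed and upward closed, for $\alpha>0$ we have

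$$\mathit{eff}(\alpha,\beta)=\theta_I\iff\theta_I\alpha\text{ is a boundary point of }L(\beta).\tag{1}$$

Strongly efficient solutions preserve the index (Hadi-Vencheh et al., 2008, Theorem 1). Indeed, if $\alpha\in A(\beta)$ and $\theta_I\alpha$ is interior to $L(\beta)\subset L(Y_o)$, then $\alpha\ne X_o$ and some entry of $\alpha$ can be lowered.

The manager has positive input prices. We measure inputs in money, so that $\alpha$ costs $|\alpha|$, and put $c(\beta)=\min\{|\alpha|:\alpha\in A(\beta)\}$.

**Definition 1.** A *schedule* is a nondecreasing map $a$ on the set of targets such that $a(\beta)\in A(\beta)$ and $\mathit{eff}(a(\beta),\beta)=\theta_I$ for all $\beta$. It is *strong* if every $a(\beta)$ is strongly efficient, and *least-cost* if $|a(\beta)|=c(\beta)$ for all $\beta$.

A least-cost schedule is strong. Schedules are exactly the path-independent ways of applying inverse DEA repeatedly. To see this, suppose a procedure answers every sequence of targets $\beta^1\le\beta^2\le\cdots$ with index-preserving inputs $X_o\le\alpha^1\le\alpha^2\le\cdots$, and that $\alpha^t=a(\beta^t)$ depends only on $\beta^t$. Sequences of length two show that $a$ is nondecreasing. The converse is immediate.

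**Definition 2.** The *ratio* of a schedule $a$ is $\sup_\beta|a(\beta)|/c(\beta)$. The *price of path independence* $\rho^*$ of the data is the infimum of the ratios of all schedules.

**Definition 3.** A *computable rule* assigns a schedule to each data set, in such a way that an algorithm, given the data and a rational target, evaluates the schedule to any requested accuracy.

Strong schedules need not exist.

**Example 1.** Consider unit O of Table 1 in the BCC model. Its index is 1.

Table 1. Data of Example 1

| DMU | O | A | B |
|---|---|---|---|
| Inputs | (1, 1) | (2, 1) | (1, 2) |
| Outputs | (1, 1) | (3, 2) | (2, 3) |

The only strongly efficient solutions for the targets $(3,2)$ and $(2,3)$ are $(2,1)$ and $(1,2)$, respectively. A strong schedule would therefore give at most $(1,1)$ to the smaller target $(2,2)$, which is infeasible. Whatever is granted for $(2,2)$, one of the two higher targets calls for a cut.

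## 3. Solution

We begin with the elementary positive result.

**Theorem 1.** *Let $t(\beta)=\min\{t\ge0:X_o+t\mathbf 1\in A(\beta)\}$. Then $a(\beta)=X_o+t(\beta)\mathbf 1$ is a schedule of ratio at most $m$.*

**Proof.** The sets $A(\beta)$ shrink as $\beta$ grows, so $t$ is nondecreasing. If $t(\beta)>0$, minimality puts $\theta_Ia(\beta)$ on the boundary of $L(\beta)$. If $t(\beta)=0$, the same holds because $\theta_IX_o$ is not interior to $L(Y_o)\supset L(\beta)$. By (1), $a$ is a schedule. A least-cost solution $\alpha$ satisfies $\alpha\le X_o+|\alpha-X_o|\mathbf 1$. Hence $t(\beta)\le|\alpha-X_o|$ and $|a(\beta)|\le m|\alpha|$. □

The next two theorems are our main results. In both, $s_0$ is an absolute constant, and one of the four models and a rational number $\theta\in(0,1]$ are fixed. The data have $m$ inputs, $s$ outputs, $\theta_I=\theta$, and at most $n_0$ units, where $n_0$ depends only on $m$ and $s$.

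**Theorem 2.** *Let $m\ge2$ and $s\ge s_0$. No algorithm decides whether the data admit a strong schedule. No algorithm decides whether they admit a least-cost schedule.*

**Theorem 3.** *Let $m\ge2$ and $s\ge s_0+2m$, and let $\varepsilon\in(0,m-1)$ be rational.*

*(i) No algorithm distinguishes data that admit a least-cost schedule from data with $\rho^*\ge m-\varepsilon$.*

*(ii) For every computable rule there are data that admit a least-cost schedule, but on which the rule has ratio greater than $m-\varepsilon$.*

The proofs use two lemmas. The first turns a technology given by inequalities into DEA data.

Call a rational polyhedral cone $\mathcal T\subset\mathbb R^m_+\times\mathbb R^d_+$ a *conic technology* if its sections $F(y)=\{x:(x,y)\in\mathcal T\}$, $y\ge0$, are nonempty, upward closed, and shrink as $y$ grows. Put $\gamma(y)=\min\{|x|:x\in F(y)\}$.

**Lemma 1.** *Let $\mathcal T$ be a conic technology, and let $M\ge\gamma(\mathbf 1)$, $H$ and $\theta\le1$ be positive rationals. One can compute data with $m$ inputs, $d+1$ outputs and $\theta_I=\theta$ such that the following hold in all four models.*

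*(a) For $y\in[0,H]^d$, the vector $\beta(y)=(1,\mathbf 1+y)$ is a target, and $L(\beta(y))=\theta A(\beta(y))=M\mathbf 1+F(y)$.*

*(b) If a nondecreasing map $u$ on $\mathbb R^d_+$ satisfies $u(y)\in F(y)$ and $|u(y)|=\gamma(y)$ for all $y$, then the data admit a least-cost schedule.*

**Proof.** The polyhedron $\Pi=\{(x,y)\in\mathcal T:y\le H\mathbf 1\}$ is the sum of $\mathbb R^m_+\times\{0\}$ and the convex hull of its vertices $(x_j,y_j)$. One vertex is the origin. Take the units

$$X_j=M\mathbf 1+x_j,\qquad Y_j=(1,\mathbf 1+y_j),$$

together with $X_o=M\mathbf 1/\theta$, $Y_o=(1,\mathbf 1)$. The unit coming from the origin weakly dominates $\mathrm{DMU}_o$, so the latter does not affect $L$.

Let $\beta=(\beta_0,b)\ge Y_o$, and put

$$\tau(\beta)=\max\{\beta_0,\ \max_kb_k/(1+H)\}\ge1.$$

By the description of $\Pi$, an intensity vector with $|\lambda|=\tau$ producing $\beta$ from $\alpha$ exists if and only if

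$$\tau\ge\tau(\beta)\quad\text{and}\quad\alpha\in\tau M\mathbf 1+F\big((b-\tau\mathbf 1)^+\big).\tag{2}$$

For $\tau<\tau'$ write $y=(b-\tau\mathbf 1)^+$ and $y'=(b-\tau'\mathbf 1)^+$. Then $y'\le y\le y'+(\tau'-\tau)\mathbf 1$. Since $\mathcal T$ is a convex cone,

$$F(y')+(\tau'-\tau)F(\mathbf 1)\subset F(y).\tag{3}$$

As $M\mathbf 1\in F(\mathbf 1)$, the set in (2) shrinks when $\tau$ grows. Hence, for every target, $L(\beta)$ is that set with $\tau=\tau(\beta)$. In the CCR and ST models every $\beta\ge Y_o$ is a target. In the other two models the targets are those with $\tau(\beta)=1$.

In particular $L(Y_o)=M\mathbf 1+\mathbb R^m_+$. Therefore $\theta_I=\theta$, and the constraint $\alpha\ge X_o$ in $(V_I)$ is redundant. This proves (a).

For (b), let $\Phi(\tau,b)=\tau M\mathbf 1+u((b-\tau\mathbf 1)^+)$, which is nondecreasing in $b$. With $y,y'$ as above, $u(y)-u(y')$ is nonnegative. By (3), its entries sum to $\gamma(y)-\gamma(y')\le(\tau'-\tau)M$. So $\Phi$ is also nondecreasing in $\tau$. Thus $a(\beta)=\Phi(\tau(\beta),b)/\theta$ is nondecreasing and has least cost at every target. Its values are strongly efficient and so preserve the index. □

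The second lemma encodes a computation. A *two-counter machine* has states $1,\dots,N$ and two nonnegative integer counters. It starts in state 1 and has one halting state $h\ne1$, with no outgoing transition. Each other state is of one of two kinds:

- It has one outgoing transition, which adds 1 to a specified counter or changes nothing.
- It tests a specified counter and has two outgoing transitions. The *zero transition* is taken if the counter is zero. Otherwise the *decrementing transition* is taken, and subtracts 1.

There is a fixed machine for which it is undecidable, given an integer $\nu\ge0$, whether it halts from the counter values $(\nu,0)$ (Minsky, 1967, Chapter 14). We fix such a machine. By inserting two idle states in each transition, we may assume that every transition joins two different states, and that any two states are joined by at most one transition, regardless of direction. Put $d_0=4N+1$ and $s_0=d_0+1$.

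**Lemma 2.** *Let $m\ge2$ and $d\ge d_0$. From $\nu$ one can compute a nondecreasing, convex, positively homogeneous, piecewise linear function $C:\mathbb R^d_+\to\mathbb R_+$ and a linear map $l:\mathbb R^d_+\to\mathbb R^m_+$, both rational, with the following properties.*

*(a) If the machine does not halt on $\nu$, there is a nondecreasing $u:\mathbb R^d_+\to\mathbb R^m$ with $u\ge l$ and $|u|=C$.*

*(b) If it halts, there is a finite set $Z\subset[0,1]^d$ on which $C=1$ and $|l|\le1$, such that no nondecreasing $u:Z\to\mathbb R^m$ satisfies $u\ge l$ and $|u|=1$.*

**Proof.** We may take $d=d_0$, since further coordinates can be ignored.

*Step 1: Construction.* Split $y$ into a scalar block $y^0$ and one block $y^q=(\xi,w)\in\mathbb R^3\times\mathbb R$ for each state $q$. We write $\xi=(r,\xi_1,\xi_2)$. Counter values $(n_1,n_2)$ will be represented by $\xi=r(1,n_1,n_2)$ with $r>0$.

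For a transition $e$ that changes the counters by $(\Delta_1,\Delta_2)$, define on $\mathbb R^3$

$$T_e\xi=\tfrac14(r,\ \xi_1+\Delta_1r,\ \xi_2+\Delta_2r).$$

Then $\|T_e\xi\|\le\|\xi\|/2$. Define also

$$g_e(\xi)=\begin{cases}\xi_k^+&\text{if $e$ is a zero transition for counter }k,\\ (r-\xi_k)^+&\text{if $e$ is a decrementing transition for counter }k,\\ 0&\text{otherwise.}\end{cases}$$

Each $g_e$ is nonnegative and 1-Lipschitz. If $e\ne e'$ leave the same state, then

$$g_e(\xi)+g_{e'}(\xi)\ge r.\tag{4}$$

For $e$ leading from $p$ to $q$, let $R_e$ consist of the vectors that vanish outside blocks $p,q$ and satisfy

$$y^p=(\xi,w)\ge0,\qquad g_e(\xi)=0,\qquad y^q=(T_e\xi,\ w+|\xi|-|T_e\xi|).$$

Add an initial transition from block 0 to block 1. Its set $R_e$ is the ray generated by the vector with $y^0=1+\nu$, $y^1=(1,\nu,0,0)$ and all other blocks zero.

Each $R_e$ is a rational polyhedral cone in $\mathbb R^d_+$, and the two blocks of each of its elements have equal sums. Let $K=\sum_eR_e$. With distance measured in $\ell_1$, put

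$$G(y)=\tfrac12|y|+\tfrac14\operatorname{dist}(y,K),\qquad C(y)=\max\Big\{G(y),\ \max_{0\le q\le N}|y^q|\Big\}.$$

The function $G$ is convex, positively homogeneous, piecewise linear and 1-Lipschitz. Moreover,

$$G(z)-G(y)\ge\tfrac14\|z-y\|\qquad\text{for }y\le z.\tag{5}$$

So $C$ has the stated form. If $y$ is supported in one block, then $G(y)\le\frac34|y|$ and $C(y)=|y|$. Writing $r^h$ for the first entry of $y^h$, put

$$l_1(y)=\frac{|y^h|+r^h/200}{m},\qquad l_i(y)=\frac{y^0}{m}\quad(i\ge2).$$

*Step 2: Proof of (b).* Let $z_0$ be the vector with 1 in block 0 and zeros elsewhere. Following the initial transition and then the halting run gives vectors $z_1,\dots,z_k$, each supported in one block, with $|z_t|=1$ and $z_t+z_{t+1}\in K$. The last lies in block $h$ and has $r^h>0$.

Let $Z$ consist of all $z_t$ and all $z_t+z_{t+1}$. Consecutive vectors lie in different blocks, so $Z\subset[0,1]^d$ and $C=1$ on $Z$. No element of $Z$ meets both block 0 and block $h$, so $|l|\le1$ on $Z$.

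Suppose that $u$ is nondecreasing on $Z$, with $u\ge l$ and $|u|=1$. Comparable vectors with equal sums are equal. Hence $u(z_t)=u(z_t+z_{t+1})=u(z_{t+1})$, and $u$ is constant. At $z_0$ we get $u_i\ge1/m$ for $i\ge2$, and at $z_k$ we get $u_1>1/m$. This contradicts $|u|=1$.

For the rest of the proof, assume that the machine does not halt.

*Step 3: An invariant of the transitions.* For a state $q$ and $(\xi,w)\ge0$, define

$$\psi_q(\xi,w)=\sup\Big(4^{-k}r-\sum_{t=1}^kg_{e_t}(T_{e_{t-1}}\cdots T_{e_1}\xi)\Big)^+.$$

The supremum is over all directed walks $e_1,\dots,e_k$, $k\ge0$, from $q$ to $h$, and is 0 if there is none. Put $\psi_0=0$.

For each state, $\psi_q$ is positively homogeneous and $0\le\psi_q\le r$. Also $\psi_h=r$. Each term in the supremum has Lipschitz constant at most $4^{-k}+\sum_{t=1}^k2^{1-t}\le2$, so $\psi_q$ is 2-Lipschitz. We claim that

$$\psi_p(y^p)=\psi_q(y^q)\qquad\text{whenever $e$ leads from $p$ to $q$ and }y\in R_e.\tag{6}$$

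Suppose first that $e$ is a transition of the machine. By (4), walks from $p$ that do not begin with $e$ contribute 0. Those that begin with $e$ correspond to the walks from $q$, with the same values. This gives (6).

Now apply this equality along the infinite run from $(\nu,0)$. The first coordinate is divided by 4 at each step, so $\psi_1(1,\nu,0,0)\le4^{-t}$ for every $t$. Thus this value is 0, and (6) holds for the initial transition too.

*Step 4: Extension to all $y$.* For $0\le q\le N$, let $\Omega_q=\{y\ge0:|y^q|\ge G(y)\}$. This closed convex set contains the nonnegative vectors supported in block $q$. On it we have $|y^q|\ge|y|/2$, and hence $C(y)=|y^q|$. We show that

$$\psi_p(y^p)-\psi_q(z^q)\le50\|y-z\|\qquad\text{for }y\in\Omega_p,\ z\in\Omega_q.\tag{7}$$

This is clear for $p=q$. Let $p\ne q$ and $\delta=\|y-z\|$, and let $\omega(y)$ denote the sum of the entries of $y$ outside blocks $p,q$. We have

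$$|y^p|\ge G(y),\qquad|y^q|\ge G(z)-\delta\ge G(y)-2\delta.$$

Adding gives $\omega(y)+\frac12\operatorname{dist}(y,K)\le2\delta$.

Let $\kappa=\sum_e\kappa_e$, with $\kappa_e\in R_e$, be a point of $K$ nearest to $y$. Then $\|y-\kappa\|\le4\delta$ and $\omega(\kappa)\le\omega(y)+\|y-\kappa\|\le4\delta$. Let $\bar\kappa$ be the term belonging to the transition that joins $p$ and $q$, or 0 if there is no such transition. Every other term has at least half of its sum outside blocks $p,q$. Therefore $\|\kappa-\bar\kappa\|\le8\delta$, and so

$$\|y-\bar\kappa\|\le12\delta,\qquad\|z-\bar\kappa\|\le13\delta.$$

By (6), or trivially if $\bar\kappa=0$, we have $\psi_p(\bar\kappa^p)=\psi_q(\bar\kappa^q)$. Since both functions are 2-Lipschitz, (7) follows.

By (7) and symmetry, the formula $\Psi(y)=\psi_q(y^q)$ for $y\in\Omega_q$ defines a 50-Lipschitz function on $\bigcup_q\Omega_q$. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane, 1934). Extend $\Psi$ in this way to $\mathbb R^d_+$.

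*Step 5: Proof of (a).* We claim that both functions $C\pm\Psi/200$ are nondecreasing. The segment between two comparable points splits into finitely many pieces, each of which lies in one $\Omega_q$ or has its relative interior outside all of them. Let $y\le z$ be the ends of a piece.

- In the first case, $C$ increases by $\|z^q-y^q\|$, and $\Psi$ changes by at most twice this amount.
- In the second case, $C=G$ on the piece, by continuity. By (5), $C$ increases by at least $\|z-y\|/4$, while $\Psi$ changes by at most $50\|z-y\|$.

This proves the claim. Define

$$u_1=\frac{C+\Psi/200}{m},\qquad u_2=\frac{C-\Psi/200}{m},\qquad u_i=\frac Cm\quad(i\ge3).$$

Then $u$ is nondecreasing and $|u|=C$. If all blocks of $y$ other than $h$ are set to zero, $u_1$ takes the value $l_1(y)$. If all blocks other than 0 are set to zero, $u_i$ takes the value $l_i(y)$ for $i\ge2$. Monotonicity now gives $u\ge l$. □

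**Proof of Theorem 2.** Given $\nu$, take $C$ and $l$ from Lemma 2 with $d=s-1$. Apply Lemma 1, with $H=1$, to the conic technology

$$F(y)=\{x:\ x\ge l(y),\ |x|\ge C(y)\}.$$

If the machine does not halt, Lemmas 2(a) and 1(b) give a least-cost schedule, which is also strong.

Suppose that it halts and that $a$ is a strong schedule. Then $u(y)=\theta a(\beta(y))-M\mathbf 1$ is nondecreasing on $Z$, and $u(y)$ is a minimal element of $F(y)$. On $Z$ we have $|l|\le C=1$, so every minimal element has sum 1. This contradicts Lemma 2(b). An algorithm for either question would therefore decide halting.

Finally, $\Pi$ is a projection of a polyhedron whose numbers of variables and inequalities depend only on $m$ and $s$. Its number of vertices, and hence the number of DMUs, is bounded in terms of $m$ and $s$. □

For $m=2$, the same argument shows that it is undecidable whether a two-variable linear program, with right-hand side linear in a parameter $y\in\mathbb R_+^{d_0}$, has an optimal solution that is nondecreasing in $y$.

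The obstruction in Lemma 2(b) becomes very small when the run is long. The next proof shows that exact preservation of the index magnifies it to the largest possible loss.

**Proof of Theorem 3.** Take $C$ and $l$ from Lemma 2 with $d=s-1-2m$. Choose a rational $\eta\in(0,1/m^2)$ with $m(1+\eta)/(1+m\eta)>m-\varepsilon$. Put

$$v_i(x)=x_i+\eta|x|,\qquad D_i(y)=l_i(y)+\eta C(y).$$

All coefficients of $v_i$ are positive. Introduce further outputs $P,Q\in\mathbb R^m_+$, and let $F(y,P,Q)$ consist of the $x\ge0$ such that

$$|x|\ge C(y)+|P\vee Q|,\tag{8}$$

$$v_i(x)\ge D_i(y)+\max\{v_i(P),v_i(Q)\},\qquad i=1,\dots,m.\tag{9}$$

This is a conic technology. Fix a positive rational $M\ge\gamma(\mathbf 1)$. For a positive integer $W$, write $W'=W(1+m\eta)/(1+\eta)\le mW$. Choose $W$ so large that

$$\frac{W/\eta}{(m+1)M+mW}>m-\varepsilon,\qquad\frac{mW-2/\eta}{mM+W'}>m-\varepsilon.\tag{10}$$

Apply Lemma 1 with $H=mW$. The number of DMUs is bounded as before.

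If the machine does not halt, take $u$ from Lemma 2(a). The map $u(y)+(P\vee Q)$ is nondecreasing, satisfies (9), and satisfies (8) with equality. By Lemma 1(b), a least-cost schedule exists.

Let $P^0=W\mathbf 1$, and for $i\ge1$ let $P^i$ have $i$th entry $W'$ and all other entries zero. Define the *test points*

$$\zeta^0=(\mathbf 1,P^0,0),\qquad\zeta^i=(0,P^i,0)\quad(1\le i\le m).$$

Since $P\in F(0,P,0)$, we have $\gamma(\zeta^0)\le M+mW$ and $\gamma(\zeta^i)\le W'$ for $i\ge1$.

*Claim. If the machine halts, every schedule spends more than $m-\varepsilon$ times the least cost at one of the targets $\beta(\zeta^0),\dots,\beta(\zeta^m)$.*

Let $a$ be a schedule, and put $x(\zeta)=\theta a(\beta(\zeta))-M\mathbf 1$ for $\zeta\in[0,H]^{d+2m}$. By (1) and Lemma 1(a), the map $x$ is nondecreasing and $x(\zeta)$ is a boundary point of $F(\zeta)$. Also

$$\frac{|a(\beta(\zeta))|}{c(\beta(\zeta))}=\frac{mM+|x(\zeta)|}{mM+\gamma(\zeta)}.\tag{11}$$

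Suppose (8) were tight at $(y,P^0,0)$ for every $y\in Z$. Then $u(y)=x(y,P^0,0)-P^0$ would have $|u|=1$ and, by (9), $u\ge l$ on $Z$. Lemma 2(b) excludes this. We may therefore fix $y\in Z$ such that $x^*=x(y,P^0,0)$ satisfies

$$\sigma:=|x^*|-1-mW>0.$$

As $x^*$ is a boundary point, there are two cases.

*Case 1: $x^*_j=0$ for some $j$.* Then (9) gives $\eta|x^*|\ge W$. Since $x(\zeta^0)\ge x^*$, the claim follows from (10) and (11).

*Case 2: $x^*>0$, and (9) is tight for some $i$.* Every $P$ on the segment from $P^0$ to $P^i$ satisfies

$$|P|\le mW,\qquad v_i(P)=v_i(P^0),\qquad v_j(P)\le v_j(P^0)\ \text{ for all }j.$$

Let $P,Q$ be points of this segment with $\|P-Q\|<\sigma$, and suppose that $x(y,P,0)=x^*$. We show that $x(y,0,Q)=x^*$.

Put $x'=x(y,P,Q)$. Then $x'\ge x^*>0$. Moreover, (8) is strict for $x'$, because $|P\vee Q|<mW+\sigma$. So (9) is tight for some $j$, which gives

$$v_j(x')\le D_j(y)+v_j(P^0)\le v_j(x^*).$$

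The coefficients of $v_j$ are positive, so $x'=x^*$. Next, $x''=x(y,0,Q)$ satisfies $x''\le x'=x^*$ and

$$v_i(x'')\ge D_i(y)+v_i(Q)=v_i(x^*).$$

Hence $x''=x^*$, as required.

The same argument applies with the roles of the two added blocks exchanged. Moving along the segment in an even number of steps, each shorter than $\sigma$, we obtain $x(y,P^i,0)=x^*$. It follows that $x(\zeta^i)\le x^*$. Since $v_i(x(\zeta^i))\ge v_i(P^i)=v_i(P^0)$, we get

$$\eta\,|x^*-x(\zeta^i)|\le v_i(x^*)-v_i(x(\zeta^i))\le D_i(y)\le2.$$

Thus $|x(\zeta^i)|\ge mW-2/\eta$, and (10) and (11) prove the claim.

So halting implies $\rho^*\ge m-\varepsilon$, while non-halting implies that a least-cost schedule exists. This proves (i).

For (ii), suppose a computable rule has ratio at most $m-\varepsilon$ whenever a least-cost schedule exists. Given $\nu$, carry out the construction with $\varepsilon/2$ in place of $\varepsilon$. Compute, to within $\varepsilon/8$, the largest of the rule's $m+1$ cost ratios at the test targets. This ratio is at most $m-\varepsilon$ if the machine does not halt, and exceeds $m-\varepsilon/2$ if it does. We could therefore decide halting, a contradiction. □

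## 4. Extension

Theorem 3 depends on preserving the index exactly. On a bounded range of targets, any positive tolerance allows an algorithm to come arbitrarily close to the best ratio. In the BCC and FG models, the set of all targets is already bounded.

**Theorem 4.** *Given the data, a rational vector $\bar\beta\ge Y_o$ and a rational $\delta>0$, one can compute a nondecreasing map $a$ on the targets $\beta\le\bar\beta$ such that $a(\beta)\in A(\beta)$ and*

$$\frac{\theta_I}{1+\delta}\le\mathit{eff}(a(\beta),\beta)\le\theta_I,\qquad|a(\beta)|\le(1+\delta)\rho^*c(\beta).$$

**Proof.** The nonempty sections of a polyhedron are Lipschitz functions of the parameter in the Hausdorff metric (Hoffman, 1952). Since $X_o>0$ and the sets $A(\beta)$ are upward closed, there is a rational $\mu>0$ such that

$$A(\beta')+\delta X_o\subset A(\beta)\quad\text{for all targets with }\beta'\le\beta\le\beta'+\mu\mathbf 1.$$

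For a given $\mu$, this is a first-order statement about the reals and hence decidable (Tarski, 1951). So $\mu$ can be found by trial.

Let $\Gamma$ be the finite set of targets $\beta\le\bar\beta$ in $Y_o+\mu\mathbb Z^s$. Among the maps on $\Gamma$ that satisfy the conditions for a schedule, find one, $g$, of smallest ratio. By (1), this requires finitely many linear programs, one for each choice of a tight inequality of $L(\beta)$ at every $\beta\in\Gamma$. The ratio of $g$ is at most $\rho^*$.

Let $\beta'$ be $\beta$ rounded down to $\Gamma$, and put $a(\beta)=g(\beta')+\delta X_o$. This map is nondecreasing, $a(\beta)\in A(\beta)$, and $a(\beta)\le(1+\delta)g(\beta')$. The stated bounds follow because $L(\beta)\subset L(\beta')$ and $c(\beta')\le c(\beta)$. □

If the index may fall freely, the worst-case price of path independence drops from $m$ to exactly $(m+1)/2$.

**Theorem 5.** *Let $m\ge2$. The map with components*

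$$a_i(\beta)=\min\{\tfrac12(\alpha_i+|\alpha|):\alpha\in A(\beta)\}$$

*is nondecreasing and satisfies $a(\beta)\in A(\beta)$ and $|a(\beta)|\le\frac{m+1}2c(\beta)$. In each of the four models, nondecreasing maps with $a(\beta)\in A(\beta)$ cannot achieve a smaller constant on all data with $m$ inputs.*

**Proof.** Monotonicity is clear. The cost bound follows by substituting a least-cost solution and summing over $i$.

The polyhedron $A(\beta)$ is defined within $\mathbb R^m_+$ by inequalities $p\cdot\alpha\ge1$ with $p\ge0$. Take one, and number the inputs so that $p_1\ge p_2\ge\cdots$. If $p_1\ge2p_2$, then $p\cdot\alpha\le p_1(\alpha_1+|\alpha|)/2$ for all $\alpha\ge0$, and so $p_1a_1\ge1$. Otherwise we have both $p\cdot\alpha\le p_2(\alpha_1+|\alpha|)$ and $p\cdot\alpha\le p_1(\alpha_2+|\alpha|)$, whence

$$p\cdot a\ge\frac{p_1}{2p_2}+\frac{p_2}{2p_1}\ge1.$$

Thus $a(\beta)\in A(\beta)$.

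For sharpness, index the outputs by the sets $S$ of one or two inputs. Apply Lemma 1 to

$$F(y)=\Big\{x\ge0:\sum_{i\in S}x_i\ge y_S\text{ for all }S\Big\}.$$

A nondecreasing feasible map for these data gives a nondecreasing selection $x(y)\in F(y)$ on the box $0\le y\le H\mathbf 1$. Let $y^{(i)}$ equal $H$ on the sets containing $i$ and 0 elsewhere, and put $x^{(i)}=x(y^{(i)})$. Then $\gamma(y^{(i)})=H$ and $x^{(i)}_i\ge H$.

For $i\ne j$, the vector with the single nonzero entry $H$ at $\{i,j\}$ lies below both $y^{(i)}$ and $y^{(j)}$. Hence $x^{(i)}_j+x^{(j)}_i\ge H$. Summing gives $\sum_i|x^{(i)}|\ge Hm(m+1)/2$. The cost ratio at some target is therefore at least

$$\frac{mM+H(m+1)/2}{mM+H},$$

which tends to $(m+1)/2$ as $H\to\infty$. □

## 5. An application

Theorem 2 rules out a general test, but particular data can still be settled. Consider the 17 university departments in Table 3 of Hadi-Vencheh et al. (2008), under the CCR model. Define $f=(f_1,f_2)$ by

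$$f_1(\beta)=\max\Big\{\frac{83\beta_1}{58},\ \frac{29\beta_2}{7},\ \frac{494\beta_1+852\beta_2}{376}\Big\},$$

$$f_2(\beta)=\max\Big\{\frac{11\beta_1}{58},\ \frac{6\beta_2}{7},\ \frac{59\beta_1+238\beta_2}{376}\Big\}.$$

Substitution shows that $X_j\ge f(Y_j)$ for all 17 departments. Since $f$ is nondecreasing and sublinear, every $\alpha\in L(\beta)$ satisfies $\alpha\ge f(\beta)$.

Conversely, D2 produces $(10,7)$ from $(29,6)$, and D7 produces $(58,3)$ from $(83,11)$. If $\beta_2/\beta_1\le3/58$, a multiple of D7 produces at least $\beta$, with inputs given by the first terms above. If $\beta_2/\beta_1\ge7/10$, a multiple of D2 does so with the second terms. In between, a combination of the two does so with the third terms. Hence $L(\beta)=f(\beta)+\mathbb R^2_+$, and

$$a(\beta)=X_o\vee\big(f(\beta)/\theta_I\big)$$

is the least element of $A(\beta)$. It is a least-cost schedule for every department and all positive prices.

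For D1, D5 and D11, at the targets $(14,5)$, $(20,8)$ and $(63,11)$, the schedule gives $(34.25,7)$, $(53.65,9.91)$ and $(191,19.36)$, to two decimals. These are the allocations reported by Hadi-Vencheh et al. For these departments, and against this reference technology, their unrounded strongly efficient solutions are therefore path independent. By Example 1 this can fail for other data, and by Theorem 2 no algorithm recognizes all the data for which it holds.
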